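\documentclass[journal]{new-aiaa}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{longtable}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\gap}{gap}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{First-Order and Mixed Equilibria of Non-convex Partially-Decoupled Differential Games Whose Agents Can Slow Down}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solvers for trajectory games search for a variational equilibrium, but under non-convex shared constraints there may be none. This work gives a condition on the vehicles that secures existence. The games are general-sum, with decoupled control-affine dynamics, compact convex control sets, smooth state costs, private convex control costs, smooth time-invariant state constraints, and free terminal states. The condition is that the agents can slow down before any conflict. It holds if each agent can wait at a strictly safe initial state, and for point masses with enough thrust and initial clearance under position constraints. The constraints are tightened by an arbitrarily small margin that shrinks in time. This bounds the common multiplier explicitly, with no constraint qualification and no convexity of the state costs or constraints. The tightened game then has a pure first-order variational equilibrium that is safe at every instant. With the constraints imposed in expectation, it has a mixed Nash equilibrium in which every agent is globally optimal. In fixed dimension, a safe approximate first-order equilibrium is computed in a number of operations polynomial in the inverse tolerances. For the point masses with pairwise collision constraints, the pure equilibrium exists with no margin. Counterexamples show that the waiting condition cannot be weakened for general constraints, and that the required conflict-free time is sharp up to a constant factor for double integrators.
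\end{abstract}

\section*{Nomenclature}

{\renewcommand\arraystretch{1.0}
\noindent\begin{longtable*}{@{}l @{\quad=\quad} l@{}}
$[N]$, $-i$ & the set of agents, and all agents other than $i$ \\
$x^i, u^i, p^i$ & state in $\R^{n_i}$, control in $\R^{m_i}$, and costate; no superscript means all agents stacked \\
$\U^i$, $\U$ & measurable controls $[0,T]\to U^i$, and $\prod_i \U^i$ \\
$\nabla_i$ & gradient with respect to $x^i$ \\
$A^i$, $\Phi^i$ & Jacobian $\partial f^i/\partial x^i$ along a trajectory, and its transition matrix \\
$\mu$, $\|\mu\|$ & common multiplier and its total mass \\
$\beta$, $\delta$, $\gamma$ & safety margin, its initial size, and its rate of decrease \\
$|\cdot|$, $[\cdot]_+$ & Euclidean or operator norm, and positive part
\end{longtable*}}

\section{Introduction}

Racing, convoy planning and contested proximity operations are commonly modeled as games in which each agent drives its own dynamics, while costs and safety constraints couple the agents. Outland and Arya \cite{falcon} call these partially-decoupled generalized Nash equilibrium problems (PDGNEPs). Constrained solvers such as ALGAMES \cite{algames} and DG-SQP \cite{dgsqp} seek trajectories that satisfy every agent's first-order conditions with one multiplier for each shared constraint. FALCON \cite{falcon} and its receding-horizon extension \cite{wolf} pursue the same object by sequential convexification. The global convergence theorem stated for FALCON assumes second-order conditions at the limit point. It therefore leaves a prior question open: which non-convex PDGNEPs have an equilibrium to converge to?

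Known existence results need structure that collision avoidance usually lacks. Rosen \cite{rosen} requires a convex feasible set. Results for nonlinear dynamic games require a weak nonlinearity \cite{roubicek} or a potential-like structure \cite{abraham}. Jordan and Kamgarpour \cite{jordan} treat constraints that are convex in each agent's strategy, under a playerwise constraint qualification. Pang and Scutari \cite{pang} obtain first-order equilibria of non-convex games under a Slater-type condition. Exact penalty theory assumes constraint qualifications or error bounds that extend to infeasible points \cite{facchinei,ba}. For mixed strategies with chance constraints, Krusniak and Laine \cite{krusniak} assume that each agent has a feasible response to every strategy of its opponents. This fails when one agent can force a collision.

We replace these hypotheses by a condition on the vehicles: they must be able to slow down before any conflict (Assumption \ref{as:slow}). Throughout, the dynamics are control-affine with compact convex control sets, control costs are private and convex, constraints are time-invariant functions of the state, and terminal states are free. The state costs are arbitrary $\mathcal C^2$ functions. In this setting we prove the following.
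\begin{enumerate}
\item After an arbitrarily small tightening of the constraints, a pure first-order variational equilibrium exists, and its multiplier obeys an explicit bound. For an explicit finite penalty, \emph{every} stationary point of the penalized game is safe in continuous time (Theorem \ref{thm:pure}).
\item For point masses with enough thrust and clearance and with regular position constraints, including pairwise collision avoidance, no tightening is needed (Theorem \ref{thm:exact}).
\item With the tightened constraints imposed in expectation, a mixed Nash equilibrium exists in which every agent is globally optimal (Theorem \ref{thm:mixed}).
\item In fixed dimension, a safe approximate first-order equilibrium is found in polynomially many operations (Theorem \ref{thm:sweep}). In potential games, sequential convexification reaches one from any initial guess (Theorem \ref{thm:scp}).
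\end{enumerate}
Some such condition is necessary. Any vehicle that cannot wait destroys existence in some game (Theorem \ref{thm:wait}). Two spacecraft that can swerve but cannot brake in time may have no variational equilibrium, even with strongly monotone quadratic costs (Theorem \ref{thm:headon}). In particular, the smoothness assumptions of \cite{falcon} alone do not yield its conclusion.

The proofs rest on one observation. If all agents run their plans slightly late, the joint state follows the same path. If the safety margin shrinks with time, this joint delay relaxes every tightened constraint at once, however non-convex it is. Because the dynamics are decoupled, the joint delay is to first order a sum of unilateral deviations. None of these is profitable at an equilibrium, so the common multiplier cannot be large.

Several ingredients are classical. Soner \cite{soner} uses delayed controls to build feasible trajectories under an inward-pointing condition. Hollerbach \cite{hollerbach} uses time scaling to recover control authority. Lemma \ref{lem:work} is a form of the energy identity for the Hamiltonian. Our penalty modifies those of \cite{elango,falcon}, and our sweep adapts the dynamic program of Kearns, Littman and Singh \cite{kearns}. To our knowledge, the shrinking margin, the resulting multiplier bound and its consequences for games are new.

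Section \ref{sec:form} defines the problem, and Section \ref{sec:method} gives the penalty and the algorithms. Section \ref{sec:analysis} proves existence and convergence, Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:form}

Fix a horizon $T>0$ and finitely many constraint functions $C_j$ of the joint state.

\begin{problem}[Continuous-Time PDGNEP]\label{prob:main}
Each agent $i\in[N]$ solves
\begin{align*}
\min_{u^i\in\U^i}\quad & J^i(u)=g^i(x(T))+\int_0^T\big[\ell^i(t,x(t))+r^i(u^i(t))\big]\,dt\\
\text{s.t.}\quad & \dot x^i=f^i(x^i,u^i):=f_0^i(x^i)+B^i(x^i)u^i,\qquad x^i(0)=x_0^i,\\
& C_j(x(t))\le 0\quad\text{for all } j \text{ and all } t\in[0,T].
\end{align*}
\end{problem}

\noindent We call $u$ \emph{safe} if the last line holds.

\begin{assumption}[Regularity]\label{as:reg}
Each $U^i$ is nonempty, compact and convex, and each $r^i:\R^{m_i}\to\R$ is convex. The functions $f_0^i,B^i,g^i,\ell^i,C_j$ are $\mathcal C^2$. All trajectories exist on $[0,T]$ and stay in a bounded set.
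\end{assumption}

After adding constants, $0\le r^i\le\bar r^i$ on $U^i$. We give $\U$ the weak $L^2$ topology, in which it is compact and metrizable and $\int r^i(u^i)\,dt$ is lower semicontinuous. The maps $u\mapsto x$ and $u\mapsto\Phi^i$ are continuous into the uniform norm. This follows from the Arzel\`a--Ascoli theorem and uniqueness of solutions, since the equations are affine in $u$.

A \emph{multiplier} is a family $\mu=(\mu_j)$ of finite nonnegative Borel measures on $[0,T]$. The costate of a pair $(u,\mu)$ is
\begin{equation}\label{eq:costate}
p^i(t)=\Phi^i(T,t)^\top\nabla_i g^i+\int_t^T\Phi^i(s,t)^\top\nabla_i\ell^i\,ds+\sum_j\int_{[t,T]}\Phi^i(s,t)^\top\nabla_iC_j\,d\mu_j(s),
\end{equation}
with gradients evaluated along $x$. With $H^i(x^i,p^i,\nu)=p^i\cdot f^i(x^i,\nu)+r^i(\nu)$, define
\begin{equation}\label{eq:gap}
e(x,p,u)=\sum_i\Big[H^i(x^i,p^i,u^i)-\min_{\nu\in U^i}H^i(x^i,p^i,\nu)\Big],\qquad \gap(u,\mu)=\int_0^T e\,dt.
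\end{equation}
By the adjoint identity, agent $i$'s part of the gap is the largest decrease of $J^i+\sum_j\int C_j\,d\mu_j$ that it can obtain once the dynamics and all state-dependent terms are linearized about $u$.

\begin{definition}[Variational Equilibrium]\label{def:eq}
A pair $(u,\mu)$ is a \emph{$(\delta,\varepsilon)$-equilibrium} if $u$ is safe, each $\mu_j$ is supported in $\{t:C_j(x(t))\ge-\delta\}$, and $\gap(u,\mu)\le\varepsilon$. A $(0,0)$-equilibrium is a \emph{variational equilibrium}.
\end{definition}

\begin{remark}
This is the first-order notion sought by the solvers above. Pure global optimality cannot be expected even without constraints. Two scalar integrators with $U^i=[-1,1]$, no running costs and $g^1=-g^2=(x^1-x^2)^2$ have no pure Nash equilibrium. We obtain global optimality in mixed strategies.
\end{remark}

We now make precise what it means to slow down.

\begin{definition}[Slowdown]
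Let $\phi\in\mathcal C^1([0,T])$ be nonnegative and let $\kappa\ge0$. A \emph{$(\phi,\kappa)$-slowdown} of a trajectory $(x^i,u^i)$ is a solution of
\begin{equation}\label{eq:slow}
\dot Y^i=A^iY^i+\dot\phi\,\dot x^i+\kappa B^i(x^i)(\nu-u^i),\qquad Y^i(0)=\phi(0)f^i(x_0^i,\nu_0),
\end{equation}
for some $\nu\in\U^i$ and $\nu_0\in U^i$.
\end{definition}

Informally, $Y^i-\phi\dot x^i$ is the first-order change of the state when the agent runs its plan late in proportion to $\phi(t)$ and corrects its control toward $\nu$. Thus $Y^i$ measures the departure from a pure delay. For fixed $(\phi,\kappa)$, all slowdowns are uniformly bounded by Gronwall's inequality.

\begin{assumption}[Ability to Slow Down]\label{as:slow}
There are $\tau\in[0,T)$, $\delta_0>0$ and $(\phi,\kappa)$, with $\phi\ge1$ on $[\tau,T]$, such that:
\begin{enumerate}
\item $C_j(x(t))\le-\delta_0$ for all $j$, all $t\le\tau$ and all $u\in\U$;
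\item every trajectory of every agent $i$ has a $(\phi,\kappa)$-slowdown with $\nabla_iC_j(x^i(t),y)\cdot Y^i(t)\le0$ for all $j$, all $t\ge\tau$ and all states $y$ of the other agents.
\end{enumerate}
\end{assumption}

\begin{lemma}[Standing and Flying Starts]\label{lem:cases}
Under Assumption \ref{as:reg}, each of the following implies Assumption \ref{as:slow}.
\begin{enumerate}
\item[(S)] $C_j(x_0)<0$ for all $j$, and every agent can wait: $0\in f^i(x_0^i,U^i)$.
\item[(F)] The agents are point masses, $\dot q^i=v^i$ and $\dot v^i=b^i(q^i,v^i)+u^i$, and the constraints depend only on the positions $q$. For some $\tau\in(0,T)$, all trajectories satisfy all constraints strictly on $[0,\tau]$. Each $U^i$ contains a ball about $0$ of radius
\begin{equation}\label{eq:thrust}
a^i>\frac{2|v_0^i|}{\tau}+\sup\Big(\big|b^i-\tfrac12b^i_vv^i\big|+\tfrac12|v_0^i|\big(\tau|b^i_q|+|b^i_v|\big)\Big),
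\end{equation}
where $b^i_q,b^i_v$ are Jacobians and the supremum is over reachable states.
\end{enumerate}
\end{lemma}

\begin{proof}
For (S), take $\tau=0$, $\phi=1$, $\kappa=0$ and $Y^i=0$.

For (F), compactness of $\U$ gives $\delta_0$. Take $\phi=t/\tau$ and $\kappa=2/\tau$, and drop the index $i$. For any $\zeta$ with Lipschitz derivative, $\zeta(0)=0$ and $\dot\zeta(0)=v_0$, put
\begin{equation}\label{eq:zeta}
Y=\tfrac1\tau(\zeta,\ \dot\zeta-v),\qquad \nu=-b+\tfrac12b_vv+\tfrac12\big(\ddot\zeta-b_q\zeta-b_v\dot\zeta\big).
\end{equation}
Then $Y(0)=0$, $\tau\dot Y=(\dot\zeta,\ddot\zeta-b-u)$ and $\tau AY=(\dot\zeta-v,\ b_q\zeta+b_v(\dot\zeta-v))$. Hence $\tau(\dot Y-AY)-\dot x=(0,2(\nu-u))$, which is Equation \ref{eq:slow} provided that $\nu(t)\in U$. Choose $\zeta(t)=v_0\,t\,[1-t/\tau]_+^2$. It satisfies $|\zeta|\le\tau|v_0|$, $|\dot\zeta|\le|v_0|$ and $|\ddot\zeta|\le4|v_0|/\tau$, so $|\nu|$ is at most the right side of Equation \ref{eq:thrust}. The position part of $Y$ vanishes for $t\ge\tau$, so $\nabla_iC_j\cdot Y=0$ there.
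\end{proof}

\begin{remark}
Case (S) places no restriction on the shape of the constraints. It covers unicycles that may stop, cars at rest, and spacecraft at hold points in the Clohessy--Wiltshire--Hill frame. For double integrators, case (F) asks that no conflict be possible until after twice the longest braking time $|v_0^i|/a^i$.
\end{remark}

\section{Proposed Solution via a Tapered Margin}\label{sec:method}

Assumptions \ref{as:reg} and \ref{as:slow} are in force in Sections \ref{sec:method} and \ref{sec:analysis}, and $0<\delta\le\min\{\delta_0,1\}$.

\subsection{Continuous-Time Constraint Formulation}

Define the margin and the penalty function
\begin{equation}\label{eq:margin}
\beta(t)=\delta-\gamma t,\quad \gamma=\frac{\delta}{2T},\qquad P(z)=[z]_+^3\exp(z/\eta).
\end{equation}
The margin falls from $\delta$ to $\delta/2$. The function $P$ is $\mathcal C^2$, and the exponential factor ensures that $0\le P\le\eta P'$.

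\begin{problem}[Penalized Game]\label{prob:pen}
Each agent $i$ minimizes $J^i(u)+\sum_j\int_0^TP\big(C_j(x(t))+\beta(t)\big)\,dt$ over $\U^i$, with no state constraints.
\end{problem}

\noindent Let $\mu[u]$ be the multiplier with densities $\lambda_j(t)=P'(C_j(x(t))+\beta(t))$. A control $u$ is \emph{stationary} for Problem \ref{prob:pen} if $\gap(u,\mu[u])=0$.

To choose $\eta$, let $F^i$ bound $|f^i|$ and let $K$ bound every $|\nabla C_j\cdot f|$, over reachable states and all control values. Let $\bar Y^i$ bound the slowdowns in Assumption \ref{as:slow}. With suprema again over reachable states, set
\begin{align}
W^i&=\bar r^i\Big(\phi(0)+\int_0^T|\dot\phi|\,dt+\kappa T\Big)+\big(\|\phi\|_\infty F^i+\bar Y^i\big)\big(\|\nabla_ig^i\|_\infty+T\|\nabla_i\ell^i\|_\infty\big),\label{eq:W}\\
W&=\sum_iW^i,\qquad M=\frac{4TW}{\delta},\qquad \frac1{\eta_\delta}=\frac4\delta\max\Big\{T\|\dot\phi\|_\infty,\ \log\Big(2+\frac{64KM}{\delta^3}\Big)\Big\}.\label{eq:M}
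\end{align}
We always take $0<\eta\le\eta_\delta$, so that
\begin{equation}\label{eq:eta}
\eta\|\dot\phi\|_\infty\le\gamma/2\qquad\text{and}\qquad P(\delta/4)\ge KM.
\end{equation}

\begin{remark}
The number $M$ will bound the multiplier. In case (S), $W=\sum_i[\bar r^i+F^i(\|\nabla_ig^i\|_\infty+T\|\nabla_i\ell^i\|_\infty)]$. The bound then does not depend on the number, curvature or relative degree of the constraints.
\end{remark}

\subsection{Convexification of the Local Problem}

Let $x_k$ and $p_k$ be the state and costate of $(u_k,\mu[u_k])$. Linearizing Problem \ref{prob:pen} about $u_k$ and adding a proximal term of weight $\rho>0$ gives a convex subproblem that separates over agents and time:
\begin{equation}\label{eq:scp}
u^i_{k+1}(t)=\argmin_{\nu\in U^i}\Big\{H^i(x^i_k(t),p^i_k(t),\nu)+\frac\rho2|\nu-u_k^i(t)|^2\Big\}.
\end{equation}
We prove convergence of this iteration for potential games. For general-sum games we use the following search.

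\subsection{The State--Costate Sweep}

Take $\eta=\eta_\delta$. Write $y=(x,p)$ and $G(x)=(\nabla_ig^i(x))_{i\in[N]}$. Let $Z(t,y,\nu)$ be the right side of the system
\begin{equation}\label{eq:Z}
\dot x^i=f^i(x^i,\nu^i),\qquad \dot p^i=-A^i(x^i,\nu^i)^\top p^i-\nabla_i\ell^i-\sum_jP'\big(\min\{C_j+\beta,\delta\}\big)\nabla_iC_j .
\end{equation}
The truncation at $\delta$ is inactive at safe states. Let $\mathcal Y$ be the product of a closed ball in $x$, independent of $\delta$, and a closed ball in $p$. Choose it to contain all solutions of Equation \ref{eq:Z} with controls in $\U$, $x(0)=x_0$ and $p(T)=G(x(T))$. Let $L\ge1$ bound both radii, $|Z|$, and the Lipschitz constants of $Z,e,G,C_j$ on $[0,T]\times\mathcal Y\times U$.

For a step $\Delta=T/S\le1$, put $t_k=k\Delta$ and take finite nets $\mathcal Y_\Delta\subset\mathcal Y$ and $U_\Delta\subset U$ of covering radius $\Delta^2$. A triple $(\hat y,\nu,\hat y')$ of net points \emph{passes at step $k$} if
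\begin{equation}\label{eq:test}
\max_jC_j(\hat x)\le-\frac\delta8,\qquad |\hat y'-\hat y-\Delta Z(t_k,\hat y,\nu)|\le6L^2\Delta^2,\qquad e(\hat y,\nu)\le3L^2\Delta .
\end{equation}

\begin{algorithm}[h]
\caption{State--Costate Sweep}\label{alg:sweep}
\begin{algorithmic}[1]
\Require Problem \ref{prob:main}, $\delta$, $\Delta$
\State $\mathcal R_0\gets\{\hat y\in\mathcal Y_\Delta:|\hat x-x_0|\le\Delta^2\}$
\For{$k=0,\dots,S-1$}
\State $\mathcal R_{k+1}\gets\{\hat y':(\hat y,\nu,\hat y')\text{ passes at step }k\text{ for some }\hat y\in\mathcal R_k,\ \nu\in U_\Delta\}$
\State Store one such $(\hat y,\nu)$ for each $\hat y'$
\EndFor
\State Choose $\hat y_S\in\mathcal R_S$ with $|\hat p_S-G(\hat x_S)|\le2L\Delta^2$, and trace back $(\hat y_k,\nu_k)_{k<S}$
\State \Return $(u,\mu[u])$, where $u=\nu_k$ on $[t_k,t_{k+1})$
\end{algorithmic}
\end{algorithm}

\section{Existence and Convergence Analysis}\label{sec:analysis}

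We first bound the multiplier, then prove existence, and then analyze the two algorithms. We use the Kakutani--Fan--Glicksberg theorem \cite{glicksberg}: on a nonempty compact convex subset of a locally convex Hausdorff space, a self-correspondence with closed graph and nonempty convex values has a fixed point.

\subsection{A Bound on the Common Multiplier}

\begin{lemma}[Work Inequality]\label{lem:work}
Fix an agent and drop its index. Let $(x,u)$ be a trajectory and let $\dot p=-A^\top p-w$ with $w$ bounded and measurable. Suppose that $u(t)$ minimizes $H(x(t),p(t),\cdot)$ over $U$ for almost every $t$. Then every $(\phi,\kappa)$-slowdown $Y$ satisfies
\[
\int_0^Tw\cdot(\phi\dot x-Y)\,dt\le\bar r\Big(\phi(0)+\int_0^T|\dot\phi|\,dt+\kappa T\Big)+|p(T)|\big(\phi(T)F+|Y(T)|\big).
\]
\end{lemma}

\begin{proof}
The function $h(t)=\min_{\nu\in U}H(x(t),p(t),\nu)$ is Lipschitz. For almost every $t$, the nonnegative function $s\mapsto H(x(s),p(s),u(t))-h(s)$ vanishes and is differentiable at $s=t$. Its derivative there is zero, so
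\[
\dot h=\dot p\cdot\dot x+p\cdot A\dot x=-w\cdot\dot x .
\]
Put $V=\phi h-p\cdot Y$. Equation \ref{eq:slow} and the identity $h=p\cdot\dot x+r(u)$ give
\[
\dot V=-w\cdot(\phi\dot x-Y)+\dot\phi\,r(u)-\kappa\,p\cdot B(x)(\nu-u).
\]
Minimality gives $p\cdot B(x)(\nu-u)\ge r(u)-r(\nu)\ge-\bar r$. Therefore
\[
w\cdot(\phi\dot x-Y)\le-\dot V+\bar r(|\dot\phi|+\kappa).
\]
At the endpoints, $V(0)=\phi(0)[h(0)-p(0)\cdot f(x_0,\nu_0)]\le\phi(0)\bar r$ and $V(T)\ge-|p(T)|(\phi(T)F+|Y(T)|)$. Integration completes the proof.
\end{proof}

At a stationary point of Problem \ref{prob:pen}, the lemma applies with $w=\nabla_i\ell^i+\sum_j\lambda_j\nabla_iC_j$ and $p(T)=\nabla_ig^i$. Moving the $\ell^i$ term to the right gives
\begin{equation}\label{eq:work}
\sum_j\int_0^T\lambda_j\,\nabla_iC_j\cdot(\phi\dot x^i-Y^i)\,dt\le W^i .
\end{equation}
Since $\lambda_j$ is common to all agents, the terms $\nabla_iC_j\cdot\dot x^i$ add up to a total time derivative. The next lemma exploits this.

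\begin{lemma}[Effect of the Taper]\label{lem:taper}
Let $c_j:[0,T]\to\R$ be $K$-Lipschitz with $c_j\le-\delta$ on $[0,\tau]$, and let $\lambda_j=P'(c_j+\beta)$. Then
\begin{equation}\label{eq:taper}
\sum_j\int_0^T\phi\lambda_j\dot c_j\,dt\ge\frac\gamma2\sum_j\int_0^T\lambda_j\,dt .
\end{equation}
If the left side is at most $W$, then $\sum_j\int\lambda_j\,dt\le M$, and $P(c_j+\beta)\le KM$ and $c_j\le-\delta/4$ on $[0,T]$.
\end{lemma}

\begin{proof}
Let $z_j=c_j+\beta$, so that $\dot c_j=\dot z_j+\gamma$. Both $\lambda_j$ and $P(z_j)$ vanish on $[0,\tau]$, and $\phi\ge1$ afterward. Integrating by parts and using $P\le\eta P'$,
\[
\int_0^T\phi\lambda_j\dot c_j\,dt=\phi(T)P(z_j(T))-\int_0^T\dot\phi P(z_j)\,dt+\gamma\int_0^T\phi\lambda_j\,dt\ge\big(\gamma-\eta\|\dot\phi\|_\infty\big)\int_0^T\lambda_j\,dt .
\]
Equation \ref{eq:eta} now gives Equation \ref{eq:taper}, and the mass bound follows from $2W/\gamma=M$. Since $\dot z_j\le K$, we have $P(z_j(t))=\int_0^t\lambda_j\dot z_j\,ds\le KM\le P(\delta/4)$. Thus $z_j\le\delta/4$, and $c_j\le\delta/4-\delta/2$.
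\end{proof}

\begin{lemma}[Lower Semicontinuity of the Gap]\label{lem:lsc}
If $u_k\to u$ in $\U$ and $\mu_k\to\mu$ weak$^*$, then $\gap(u,\mu)\le\liminf_k\gap(u_k,\mu_k)$.
\end{lemma}

\begin{proof}
States and transition matrices converge uniformly. By Equation \ref{eq:costate}, the costates are uniformly bounded and converge at each $t$ that is not an atom of $\mu$. Hence they converge in $L^2$. The integrals of $p^i_k\cdot f^i(x^i_k,u^i_k)$ converge because the second factor converges weakly. The integrals of the minima in Equation \ref{eq:gap} converge by dominated convergence. The remaining terms $\int r^i(u^i_k)\,dt$ are lower semicontinuous.
\end{proof}

\subsection{Existence of Equilibria}

\begin{theorem}[Pure First-Order Equilibria]\label{thm:pure}
Let Assumptions \ref{as:reg} and \ref{as:slow} hold, with $0<\delta\le\min\{\delta_0,1\}$ and $0<\eta\le\eta_\delta$.
\begin{enumerate}
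\item Problem \ref{prob:pen} has a stationary point. Every stationary point $u$ satisfies $\|\mu[u]\|\le M$ and $C_j(x(t))\le-\delta/4$ for all $j$ and $t$. The pair $(u,\mu[u])$ is a $(\delta,0)$-equilibrium of Problem \ref{prob:main}.
\item With $C_j(x(t))+\beta(t)$ in place of $C_j(x(t))$, Problem \ref{prob:main} has a variational equilibrium with $\|\mu\|\le M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $u$, let $x,p$ be the state and costate of $(u,\mu[u])$. Let $\Psi(u)$ be the set of minimizers of $\nu\mapsto\sum_i\int H^i(x^i,p^i,\nu^i)\,dt$ over $\U$. This functional is convex and lower semicontinuous, so $\Psi(u)$ is nonempty and convex. Both $x$ and $p$ depend continuously on $u$ in the uniform norm, so $\Psi$ has a closed graph. It therefore has a fixed point. Pointwise minimizers of $H^i$ can be chosen measurably, so the fixed point is stationary.

Now let $u$ be any stationary point and put $c_j(t)=C_j(x(t))$. By Assumption \ref{as:slow}, $\lambda_j=0$ on $[0,\tau]$ and $\nabla_iC_j\cdot Y^i\le0$ on $[\tau,T]$. We may therefore drop $Y^i$ from Equation \ref{eq:work}. Summing over $i$ gives $\sum_j\int\phi\lambda_j\dot c_j\,dt\le W$, and Lemma \ref{lem:taper} gives both bounds. Finally, $\lambda_j(t)>0$ requires $c_j(t)>-\delta$. This proves (1).

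For (2), take stationary points for a sequence $\eta_k\to0$. Their multipliers have mass at most $M$, so a subsequence of the pairs converges to some $(u,\mu)$. Lemma \ref{lem:lsc} gives $\gap(u,\mu)=0$. The functions $z_{j,k}=C_j(x_k)+\beta$ converge uniformly to $z_j=C_j(x)+\beta$. The bound $[z_{j,k}]_+^3\exp(z_{j,k}/\eta_k)\le KM$ forces $z_j\le0$. On each compact subset of $\{z_j<0\}$ the densities eventually vanish, so $\mu_j$ is supported in $\{z_j=0\}$.
\end{proof}

\begin{theorem}[Removing the Margin]\label{thm:exact}
Let Assumption \ref{as:reg} and condition (F) hold. Suppose that at every configuration $q$ satisfying the constraints, some vector $\xi$ has $\nabla C_j(q)\cdot\xi<0$ for all active $j$. Then Problem \ref{prob:main} itself has a variational equilibrium. The hypothesis on $\xi$ holds for any family of collision constraints $R_{ik}^2-|q^i-q^k|^2\le0$ with $R_{ik}>0$.
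\end{theorem}

\begin{proof}
For collision constraints take $\xi=q$.

In general, consider the compact set of reachable configurations that satisfy the constraints. Near each of its points, a fixed multiple of $\xi$ gives $\nabla C_j\cdot\xi\le-1$ for the constraints active at that point, while the other constraints stay bounded away from zero. A finite cover and a partition of unity give a smooth vector field $D$ and a number $\delta_1>0$ such that, on this set,
\[
C_j(q)\ge-\delta_1\quad\Longrightarrow\quad\nabla C_j(q)\cdot D(q)\le-1 .
\]

Along any joint trajectory, replace $\zeta^i(t)$ in Equation \ref{eq:zeta} by $\zeta^i(t)+\alpha t^2D^i(q(t))$. The initial conditions on $\zeta^i$ are unchanged. The added term and its first two derivatives are $O(\alpha)$, uniformly over $\U$. Since Equation \ref{eq:thrust} is strict, one fixed $\alpha>0$ gives slowdowns $\tilde Y^i$ for all trajectories.

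Take a stationary point with $\delta\le\delta_1$. Equation \ref{eq:work} holds for $\tilde Y^i$, with $\bar Y^i$ enlarged if necessary. Summing over $i$,
\[
\sum_j\int_0^T\phi\lambda_j\dot c_j\,dt-\sum_j\int_0^T\lambda_j\,\frac{\alpha t^2}{\tau}\,\nabla C_j\cdot D\,dt\le W',
\]
where $W'$ does not depend on $\delta$. The first sum is nonnegative by Equation \ref{eq:taper}. The trajectory is safe by Theorem \ref{thm:pure}, and $\lambda_j(t)>0$ implies $t\ge\tau$ and $c_j(t)\ge-\delta_1$. Hence $\alpha\tau\|\mu[u]\|\le W'$.

Let $\delta\to0$ and pass to a convergent subsequence. The limit is safe, and it has zero gap by Lemma \ref{lem:lsc}. Its multiplier is supported on the active sets by the argument in Theorem \ref{thm:pure}(2).
\end{proof}

A \emph{mixed strategy} of agent $i$ is a Borel probability measure $\sigma^i$ on $\U^i$. The agents randomize independently, and $\sigma=\bigotimes_i\sigma^i$. For $\nu\in\U^i$, let
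\[
\mathcal L^i(\nu;\sigma,\mu)=\E_{\sigma^{-i}}\Big[J^i(\nu,u^{-i})+\sum_j\int C_j(x(t))\,d\mu_j(t)\Big],
\]
where $x$ is generated by $(\nu,u^{-i})$.

\begin{theorem}[Mixed Nash Equilibria]\label{thm:mixed}
Let Assumptions \ref{as:reg} and \ref{as:slow} hold, with $0<\delta\le\min\{\delta_0,1\}$. There are mixed strategies $\sigma^i$ and a multiplier $\mu$ with $\|\mu\|\le M$ such that:
\begin{enumerate}
\item $\E_\sigma C_j(x(t))+\beta(t)\le0$ for all $j$ and $t$, with equality on the support of $\mu_j$;
\item $\sigma^i$-almost every control is a global minimizer of $\mathcal L^i(\cdot;\sigma,\mu)$ over $\U^i$;
\item no agent can lower its expected cost by any pure or mixed deviation that preserves the inequalities in (1).
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\mathcal L^i$ is the sum of two terms. One is $\int r^i(\nu)\,dt$, which is bounded and lower semicontinuous. The other is jointly continuous in $(\nu,\sigma,\mu)$, for weak$^*$ convergence of measures of bounded mass. Hence the relation ``the mixed strategy $\varsigma$ minimizes $\int\mathcal L^i(\cdot;\sigma,\mu)\,d\varsigma$'' is closed in $(\varsigma,\sigma,\mu)$, and the set of minimizers is nonempty and convex.

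Fix $\eta\le\eta_\delta$. Given $\sigma$, put $c_j(t)=\E_\sigma C_j(x(t))$, and let $\mu[\sigma]$ have densities $\lambda_j=P'(c_j+\beta)$. The $c_j$ are $K$-Lipschitz and depend continuously on $\sigma$ in the uniform norm. The fixed point theorem gives a profile $\sigma$ that satisfies (2) with $\mu=\mu[\sigma]$.

Minimizing $\mathcal L^i$ is an optimal control problem for agent $i$ alone, with a free endpoint and no state constraints. Every minimizer therefore satisfies the minimum condition of Lemma \ref{lem:work}, with
\[
w=\E_{\sigma^{-i}}\Big[\nabla_i\ell^i+\sum_j\lambda_j\nabla_iC_j\Big],\qquad p(T)=\E_{\sigma^{-i}}\nabla_ig^i .
\]
The sign condition in Assumption \ref{as:slow} holds for all states of the other agents, so it survives the expectation. As before, $\lambda_j=0$ on $[0,\tau]$. Thus, for $\sigma^i$-almost every control,
\[
\sum_j\int_0^T\phi\lambda_j\,\E_{\sigma^{-i}}[\nabla_iC_j]\cdot\dot x^i\,dt\le W^i .
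\]
Integrate against $\sigma^i$ and sum over $i$. By independence and Fubini's theorem, the left side becomes $\sum_j\int\phi\lambda_j\dot c_j\,dt$. Lemma \ref{lem:taper} gives $\|\mu[\sigma]\|\le M$ and $P(c_j+\beta)\le KM$.

Let $\eta\to0$ along a subsequence on which $(\sigma,\mu[\sigma])$ converges. Statement (1) follows as in Theorem \ref{thm:pure}(2), and statement (2) follows from closedness. If $\tilde\sigma$ is a feasible deviation of agent $i$, then
\[
\E_{\tilde\sigma}J^i\ge\E_{\tilde\sigma}J^i+\sum_j\int(\E_{\tilde\sigma}C_j+\beta)\,d\mu_j\ge\E_\sigma J^i+\sum_j\int(\E_\sigma C_j+\beta)\,d\mu_j=\E_\sigma J^i ,
\]
which proves (3).
\end{proof}

\begin{remark}
Theorem \ref{thm:mixed} includes smoothed chance constraints. Let $0<\vartheta\le\delta_0$, and let $\chi$ be smooth and nondecreasing, equal to $0$ below $-\vartheta$ and to $1$ above $-\vartheta/2$. For any $\alpha>0$, the constraints $\chi(C_j)-\alpha\le0$ satisfy Assumption \ref{as:slow} with $\alpha$ in place of $\delta_0$. A trajectory that violates $C_j\le0$ spends time at least $\vartheta/(2K)$ with $\chi(C_j)=1$. By Markov's inequality, the resulting equilibrium violates constraint $j$ somewhere on $[0,T]$ with probability at most $2KT\alpha/\vartheta$, which can be made arbitrarily small.
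\end{remark}

\subsection{Convergence and Complexity}

We count as one operation an arithmetic step, an evaluation of $P'$ or of the data and their first derivatives, or a pointwise convex minimization of $H^i$ over $U^i$. Let $d=\sum_i(n_i+m_i)$. The letter $c$ denotes constants that depend on the game, including $T$, but not on $\delta$, $\varepsilon$ or $\Delta$.

\begin{theorem}[Polynomial Complexity in Fixed Dimension]\label{thm:sweep}
Let Assumptions \ref{as:reg} and \ref{as:slow} hold, with $0<\delta\le\min\{\delta_0,1\}$ and $0<\varepsilon\le1$. There is a constant $c$ such that, whenever $\Delta\le\min\{\delta,\varepsilon\}/(cL^4)$, Algorithm \ref{alg:sweep} returns a $(\delta,\varepsilon)$-equilibrium of Problem \ref{prob:main}. The parameters can be chosen so that it uses at most $c\,(\delta\varepsilon)^{-O(d)}$ operations.
\end{theorem}

\begin{proof}
\emph{The sweep finds a path.} Let $(y^*,u^*)$ be a stationary point from Theorem \ref{thm:pure}. It is safe, so it solves Equation \ref{eq:Z}, and $y^*$ is $L$-Lipschitz. Let $\bar u_k$ be the mean of $u^*$ over step $k$. Since $Z$ is affine and $e$ is convex in the control,
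\[
|y^*(t_{k+1})-y^*(t_k)-\Delta Z(t_k,y^*(t_k),\bar u_k)|\le2L^2\Delta^2,\qquad e(y^*(t_k),\bar u_k)\le L^2\Delta .
\]
Rounding $y^*(t_k)$ and $\bar u_k$ to the nets adds at most $4L^2\Delta^2$ and $2L\Delta^2$ to these bounds. The rounded states satisfy $C_j\le-\delta/4+L\Delta^2\le-\delta/8$ and both endpoint tests. Hence the final choice in the algorithm is possible.

\emph{Any path found gives an equilibrium.} Let $x$ be the true trajectory of the returned control. The bounds on $f$ and its derivatives do not depend on $\delta$, so
\[
|x(t_{k+1})-\hat x_{k+1}|\le(1+c\Delta)|x(t_k)-\hat x_k|+cL^2\Delta^2 .
\]
Thus $|x(t)-\hat x_k|\le cL^2\Delta$ on step $k$, and $C_j(x(t))\le-\delta/8+cL^2\Delta\le0$. The control is safe, so the costate $p$ of $(u,\mu[u])$ solves Equation \ref{eq:Z}.

Put $\pi_k=p(t_k)-\hat p_k$. The true solution has Euler defect at most $2L^2\Delta^2$. Replacing $x(t_k)$ by $\hat x_k$ changes $Z$ by at most $cL^3\Delta$. Comparison with Equation \ref{eq:test} gives
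\[
|\pi_{k+1}-\pi_k+\Delta A(\hat x_k,\nu_k)^\top\pi_k|\le cL^3\Delta^2,\qquad|\pi_S|\le cL^3\Delta .
\]
Since $|A|\le c$, the backward discrete Gronwall inequality gives $|\pi_k|\le cL^3\Delta$. Therefore $e(x(t),p(t),u(t))\le cL^4\Delta$ on every step, and $\gap(u,\mu[u])\le\varepsilon$. The support condition holds by the definition of $\mu[u]$.

\emph{Operation count.} Equation \ref{eq:M} gives $\exp(\delta/\eta_\delta)\le c\delta^{-16}$. Hence $P'$ and $P''$ are at most $c\delta^{-16}$ on $(-\infty,\delta]$. The costate equation is linear with $|A|\le c$, so we may take $L=c\delta^{-16}$. Take the largest permitted $\Delta$ and nets of the usual volumetric size. The number of tests is then $S|\mathcal Y_\Delta|^2|U_\Delta|\le c\Delta^{-1}(L/\Delta^2)^{4d}$, which has the stated form.
\end{proof}

\begin{remark}
The exponent is large, so the sweep is a worst-case guarantee and not a real-time method. The first part of the next theorem applies to any solver.
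\end{remark}

\begin{theorem}[Global Convergence with Feasibility]\label{thm:scp}
Let the hypotheses of Theorem \ref{thm:pure} hold.
\begin{enumerate}
\item If a sequence satisfies $\gap(u_k,\mu[u_k])\to0$, then $u_k$ is safe for all large $k$, and every weak limit point $u$ gives a $(\delta,0)$-equilibrium $(u,\mu[u])$.
\item Suppose that the game is potential: $\nabla_ig^i=\nabla_ig$ and $\nabla_i\ell^i=\nabla_i\ell$ for all $i$, with $g,\ell\in\mathcal C^2$. There is $\rho_0$ such that, for $\rho\ge\rho_0$ and every $u_0\in\U$, the iterates of Equation \ref{eq:scp} satisfy $\gap(u_k,\mu[u_k])\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:lsc}, every limit point is stationary, so it satisfies $C_j\le-\delta/4$. An infinite sequence of unsafe iterates would have a limit point contradicting this. This proves (1).

For (2), let $Q(u)=g(x(T))+\int[\ell+\sum_jP(C_j+\beta)]\,dt$. Its $L^2$ gradient is $(B^i(x^i)^\top p^i)_i$. By Assumption \ref{as:reg} and Gronwall's inequality, this gradient is Lipschitz on $\U$ in the $L^2$ norm, with some constant $\rho_0>0$. Equation \ref{eq:scp} is the proximal gradient step for the bounded functional $Q+\sum_i\int r^i\,dt$. Each step lowers this functional by at least $\frac\rho2\|u_{k+1}-u_k\|_{L^2}^2$, so the steps tend to zero.

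Optimality in Equation \ref{eq:scp} gives
\[
H^i(x_k^i,p_k^i,u^i_{k+1})-\min_{\nu\in U^i} H^i(x_k^i,p_k^i,\nu)\le\rho\operatorname{diam}(U^i)\,|u^i_{k+1}-u^i_k| .
\]
Since $H^i$ is uniformly Lipschitz in the control, the gap at $u_k$ is $O(\|u_{k+1}-u_k\|_{L^2})$.
\end{proof}

\section{Games Without an Equilibrium}\label{sec:examples}

Both examples use a rotational incentive. Gliklikh \cite{gliklikh} uses a similar force to make a boundary value problem on the sphere unsolvable.

Let agents 1 and 2 be identical single or double integrators with positions in $\R^2$ or $\R^3$, and with controls in a ball about $0$. Let $\Omega(q_1,q_2,q_3)=(-q_2,q_1,0)$, with the last coordinate omitted in the plane. Suppose that $x_0^2=-x_0^1$ and that the initial positions and velocities lie in $\ker\Omega$. For $i=1,2$ and any $\omega\ne0$, take
\begin{equation}\label{eq:rot}
J^i=\frac12\int_0^T\big(|q^i+\omega\Omega q^{3-i}|^2+|u^i|^2\big)\,dt,\qquad C=\psi-\Lambda|q^1-q^2|^2 .
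\end{equation}
Here $\psi$ is a constant or a function of a third agent's state. Since $\Omega$ is skew-symmetric, the pseudo-gradient of $(J^1,J^2)$ is strongly monotone. At $\omega=0$ these costs would be potential.

\begin{lemma}[Rotational Obstruction]\label{lem:rot}
In this game, $\gap(u,\mu)=0$ implies $q^2=-q^1$ and $\Omega q^1=0$ on $[0,T]$.
\end{lemma}

\begin{proof}
The dynamics are linear, so zero gap means that $u^i$ minimizes
\[
I^i(\nu)=\int(q^i+\omega\Omega q^{3-i})\cdot q^i_\nu\,dt-2\Lambda\int(q^i-q^{3-i})\cdot q^i_\nu\,d\mu+\frac12\int|\nu|^2\,dt ,
\]
where $q^i_\nu$ is the position generated by $\nu$.

Let $\bar q=q^1+q^2$. The deviation $\nu=-u^{3-i}$ gives $q^i_\nu=q^i-\bar q$. Add the two resulting inequalities. The multiplier terms and the control costs cancel, leaving
\[
0\le-\int(\bar q+\omega\Omega\bar q)\cdot\bar q\,dt=-\int|\bar q|^2\,dt .
\]
Hence $q^2=-q^1$.

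For every real $\theta$, the deviation $\nu=\exp(\theta\Omega)u^1$ is admissible and gives $q^1_\nu=\exp(\theta\Omega)q^1$. The derivative of $I^1$ at $\theta=0$ must vanish. Since $q^1\cdot\Omega q^1=0$, this derivative equals $-\omega\int|\Omega q^1|^2\,dt$.
\end{proof}

\subsection{A Vehicle That Cannot Wait}

\begin{theorem}[Necessity of Waiting]\label{thm:wait}
Let a vehicle satisfy Assumption \ref{as:reg}, with $0\notin f^3(x_0^3,U^3)$. There is a game between this vehicle and two planar single integrators that can wait, with the following properties. It satisfies Assumption \ref{as:reg} and has a trajectory with $C<0$ on $[0,T]$. It has no $(\delta,0)$-equilibrium for any $\delta\ge0$.
\end{theorem}

\begin{proof}
By separation, there are a unit vector $\xi$ and a number $s>0$ with $\xi\cdot f^3(x_0^3,\nu)\ge2s$ for all $\nu\in U^3$. Choose $T$ so small that $s\le\xi\cdot\dot x^3\le F^3$ along every trajectory. Give agent 3 zero cost. Let agents 1 and 2 start at the origin with controls in the unit disc. Use Equation \ref{eq:rot} with $\psi=\xi\cdot(x^3-x_0^3)-sT/2$ and $\Lambda>(F^3)^2/(8sT)$.

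If agents 1 and 2 move apart at full speed, then $C\le F^3t-sT/2-4\Lambda t^2<0$ for all $t$. If the gap vanishes, Lemma \ref{lem:rot} gives $q^1=q^2=0$, so $C(x(T))\ge sT/2>0$.
\end{proof}

Combining this with Theorem \ref{thm:pure} gives a characterization. Join a vehicle to agents that can wait. Then $(\delta,0)$-equilibria exist, for every $\delta>0$ and in every strictly feasible game satisfying Assumption \ref{as:reg}, if and only if that vehicle can wait too.

\subsection{A Head-On Spacecraft Encounter}

\begin{theorem}[Necessity of Braking Room]\label{thm:headon}
Let $a,v_0>0$, $0<s<v_0^2/(2a)$, $0<R<as^2/(2v_0^2)$ and $T\ge v_0/a$. Consider two double integrators in $\R^3$ with $|u^i|\le a$ and
\[
q^1(0)=-q^2(0)=(0,0,-R-s),\qquad\dot q^1(0)=-\dot q^2(0)=(0,0,v_0).
\]
Use the costs of Equation \ref{eq:rot} and $C=4R^2-|q^1-q^2|^2$. This game has a trajectory with $C<0$ on $[0,T]$, but no $(\delta,0)$-equilibrium for any $\delta\ge0$.
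\end{theorem}

\begin{proof}
The controls $u^1=-u^2=(a,0,0)$ give $q^1=-q^2=(at^2/2,\ 0,\ v_0t-R-s)$. If $v_0t<s$, the last coordinate exceeds $R$ in absolute value. Otherwise the first coordinate does. Hence $C<0$ throughout.

If the gap vanishes, Lemma \ref{lem:rot} puts $q^1=-q^2$ on the third axis. At time $v_0/a$, its third coordinate is at least $-R-s+v_0^2/(2a)>-R$. By continuity $|q^1|<R$ at some time, so the control is unsafe.
\end{proof}

No conflict is possible in this game while $v_0t+at^2/2<s$. Letting $s$ approach $v_0^2/(2a)$ allows any conflict-free time below $(\sqrt2-1)v_0/a$. Theorem \ref{thm:exact} guarantees an equilibrium once this time exceeds $2v_0/a$. Thus the factor $2$ in Equation \ref{eq:thrust} cannot be replaced by any number below $\sqrt2-1$.

\begin{remark}
Terminal constraints can also destroy existence. Let the two spacecraft start at rest and be required to exchange positions. Both deviations in Lemma \ref{lem:rot} preserve this requirement. A variational equilibrium would therefore stay on the axis, where the spacecraft collide.
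\end{remark}

\section{Conclusions}\label{sec:conc}

For control-affine PDGNEPs with free terminal states, the ability to slow down and an arbitrarily small tapered margin take the place of convexity and constraint qualifications. They bound the common multiplier and remove all unsafe stationary points of the penalized game. They yield pure first-order equilibria, mixed Nash equilibria under expected constraints, and a polynomial algorithm for approximate first-order equilibria in fixed dimension. Without the ability to slow down, an equilibrium can fail to exist in a two-spacecraft game with quadratic costs.

We have not proved convergence of sequential convexification for non-potential games, or almost sure safety of the mixed equilibria. We also have not verified Assumption \ref{as:slow} for nonholonomic vehicles that start at speed, as in racing.

\end{document}
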